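# The Value of Measured Information in Selfish Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherrer, Perrig and Schmid compared selfish end-hosts that know only path latencies with end-hosts that are also told how latency grows with load. We ask what happens if the former measure this growth themselves, by shifting a little traffic and observing latencies after the other end-hosts have reacted. Modeling reactions to first order, we classify all self-consistent outcomes of such measurements. In every resulting equilibrium with $m\ge1$ load-sensitive links, all but at most $2m-1$ end-hosts equalize the latencies of their used paths, as if they had measured nothing. This bound is tight for pre-selected path sets. We then analyze repeated measurements, assuming that the used paths eventually stop changing and that the slopes of non-constant links stay bounded away from zero. The slope measured in a direction vanishes if and only if a combinatorial density $\rho$ of that direction is at least 2, in which case it equals $(\rho-1)^{-n}e^{o(n)}$ after $n$ rounds. Below this threshold, a ladder network shows that measurement can cost network operators more than full disclosure.

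## 1 Introduction

The outcome of selfish routing depends on what the agents know. End-hosts that only compare latencies reach a Wardrop equilibrium [15]. End-hosts that also know the slopes of the latency functions account for the delay they impose on their own traffic. Scherrer, Perrig and Schmid [12] call these situations *latency-only information* (LI) and *perfect information* (PI). They show that the additional information can lower or raise the Price of Anarchy, both for end-hosts and for network operators.

Their comparison treats slopes as something that operators either disclose or withhold. However, an end-host that can measure latency can also measure how latency responds to its own traffic. This raises two questions:

- ***Content of measurements:*** Can latency-only end-hosts obtain perfect information by probing, if all of them probe and all of them react?
- ***Impact of measurements:*** What is the social cost of the routing that results?

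### 1.1 Practical Motivation

A design lesson of [12] is that path-aware networks may do well without distributing load information. Operators who rely on this lesson need to know whether end-hosts can undo it.

A probe that ends before anyone reacts reveals the true slopes. A lasting shift of traffic does not, because other end-hosts leave the links that it loads. The prober then observes a smaller slope and becomes more willing to move its own traffic. This in turn flattens the slopes that the others observe. We determine when this feedback erases the slopes completely.

### 1.2 Our Contributions

We add a third degree of information, *measured information* (MI), to the model of [12] (§2). Reactions to a probe are taken to first order and are confined to the paths in use.

We first classify all self-consistent measurements (§3). The classification implies that in any MI equilibrium with $m\ge1$ load-sensitive links, at most $2m-1$ end-hosts use paths of different latency, however many end-hosts there are and whatever their demands. Under PI, all end-hosts can do so already for $m=1$.

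We then determine what repeated probing yields when the used paths settle and the slopes of non-constant links stay bounded away from zero (§4). There is a sharp threshold at density 2, and above it we obtain the exact exponential rate of decay. Both depend only on the used paths, and not on the numerical slopes or demands.

Finally, we revisit the networks of [12] (§5). On their parallel links with linear costs and at least two end-hosts, probing removes the benefit of information. On their ladder with two rungs of degree $p$, it drives the operators' Price of Anarchy arbitrarily close to $1+p$, compared with $1+p/3$ under PI. We also show that MI equilibria need not exist and that the used paths need not settle.

## 2 Model and First Insights

### 2.1 Model

There are $K$ end-hosts. Each sends a positive demand to one destination and splits it over a finite set of paths, which may be all simple paths or a pre-selected subset. Link costs $c_\ell$ are non-negative, non-decreasing, convex and continuously differentiable. A path-flow pattern $\mathbf F$ induces link flows $f_\ell$ and path latencies $C_\pi=\sum_{\ell\in\pi}c_\ell(f_\ell)$. As in [12], the costs to end-hosts and to operators are
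$$C^*(\mathbf F)=\sum_\ell f_\ell\,c_\ell(f_\ell),\qquad C^\#(\mathbf F)=\sum_\ell c_\ell(f_\ell).$$
Dividing each by its minimum gives the Prices of Anarchy $\mathit{PoA}^*$ and $\mathit{PoA}^\#$.

A link is *load-sensitive* at $\mathbf F$ if $c'_\ell(f_\ell)>0$. Let $m$ be the number of such links, and let $E=\mathbb R^m$ be indexed by them. We use the following notation:

- $A=\operatorname{diag}(c'_\ell(f_\ell))$ is the matrix of true slopes on $E$.
- $b_\pi\in E$ is the incidence vector of path $\pi$.
- $x_i=\sum_\pi F_\pi b_\pi$, summed over the paths of end-host $i$, is its own load.
- $V_i$ is the span of the vectors $b_\pi-b_{\pi'}$, where $\pi,\pi'$ are paths *used* by $i$.

For a symmetric matrix $Q$, we write $Q(u,v)=u^\top Qv$ and $Q[u]=Q(u,u)$. The symbol $\preceq$ denotes the semidefinite order.

### 2.2 Degrees of Information

End-host $i$ holds a *slope model* $Q_i\succeq0$: it expects that changing its load by $u$ changes the link latencies by $Q_iu$. Its *perceived marginal cost* of path $\pi$ is therefore
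$$C_\pi+Q_i(x_i,b_\pi).\tag{1}$$
LI corresponds to $Q_i=0$ and PI to $Q_i=A$. We call $Q=(Q_1,\dots,Q_K)$ a *profile*. Profiles are compared componentwise, and $A$ also denotes the profile $(A,\dots,A)$.

Suppose that $i$ probes by changing its load by a small vector $u$. Every other end-host $j$ shifts traffic by some $v_j\in V_j$ in order to keep (1) equal on its used paths. To first order, this means
$$A\Big(u+\sum_{k\ne i}v_k,\;v\Big)+Q_j(v_j,v)=0\qquad\text{for all }j\ne i,\ v\in V_j.\tag{2}$$
These are the optimality conditions of the convex quadratic problem
$$T_i(Q)[u]:=\min_{v_j\in V_j}\ A\Big[u+\sum_{j\ne i}v_j\Big]+\sum_{j\ne i}Q_j[v_j].\tag{3}$$
The minimum is attained and is a positive semidefinite quadratic form in $u$. Polarizing and using (2) gives
$$T_i(Q)\,u=A\Big(u+\sum_{j\ne i}v_j\Big),\tag{4}$$
which is the vector of latency changes. Hence $T_i(Q)$ is the slope model that $i$ measures.

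Latency observations suffice for this purpose. Both (3) and the comparison of paths by (1) depend on a model only through the predicted latency changes on its owner's paths when the owner moves traffic between them.

Three properties follow directly from (3):

- **(P1)** $T$ is non-decreasing in $A$ and $Q$, and non-increasing in the spaces $V_j$.
- **(P2)** Scaling $A$ and $Q$ by a common factor scales $T$ by that factor. In particular, $T(\varepsilon Q)\succeq\varepsilon T(Q)$ for $0\le\varepsilon\le1$.
- **(P3)** $T(Q)\preceq A$, and $T(Q)$ is positive definite whenever $Q$ is.

### 2.3 Equilibria and Runs

A pattern $\mathbf F$ is a *$Q$-equilibrium* if every end-host uses only paths that minimize (1). For fixed $Q$, these patterns are the minimizers of $\sum_\ell\int_0^{f_\ell}c_\ell+\frac12\sum_iQ_i[x_i]$. They exist, and the loads $x_i$ are unique if $Q$ is positive definite.

> **MI equilibrium.** A profile is *consistent* at $\mathbf F$ if $Q=T(Q)$. A pattern $\mathbf F$ is an MI equilibrium if it is a $Q$-equilibrium for a profile $Q$ that is consistent at $\mathbf F$.

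To model repeated probing, we let the end-hosts start from the true slopes.

> **Run.** A run starts with a PI equilibrium $\mathbf F^{(0)}$ and $Q^{(0)}=A$. In each round, $Q^{(n+1)}=T(Q^{(n)})$, where $T$ is formed at $\mathbf F^{(n)}$, and $\mathbf F^{(n+1)}$ is a $Q^{(n+1)}$-equilibrium. The run *settles* if the sets of used paths are eventually constant.

For runs, we always assume that each link either has constant cost or has a slope that stays bounded away from zero. This is automatic if every non-constant cost function satisfies $c'_\ell(0)>0$. The space $E$ is then the same in all rounds, and all $Q^{(n)}$ are positive definite by (P3).

### 2.4 Density

For a subspace $W\subseteq E$, let $g(W)=\sum_i\dim(V_i\cap W)$. This counts the independent reroutings that the end-hosts can perform inside $W$. The *density* of a direction $u\ne0$ is
$$\rho(u)=\max_{W\ni u}\ \min_{U\subsetneq W}\ \frac{g(W)-g(U)}{\dim W-\dim U},$$
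where $U$ and $W$ are subspaces. We put $\rho(0)=\infty$ and $W_r=\{u:\rho(u)\ge r\}$. For example, if $u$ belongs to $k$ of the spaces $V_i$, then $\rho(u)\ge k$.

High density does not require shared directions. Suppose that each $V_i$ is spanned by one vector $v_i$. By Edmonds' theorem [6], a finite family of vectors in $W$ contains two disjoint bases of $W$ if and only if, for each subspace $U\subseteq W$, at least $2(\dim W-\dim U)$ of them lie outside $U$. Thus $\rho(u)\ge2$ means that $u$ lies in a subspace with two disjoint bases among the $v_i$. If each end-host uses two load-sensitive parallel links, view links as vertices and end-hosts as edges. An end-host's direction then has density at least 2 exactly when its edge lies in a subgraph with two edge-disjoint spanning trees.

We call a subspace $W$

- *redundant* if $W=\sum_{j\ne i}(V_j\cap W)$ for every $i$;
- *$r$-closed* if $g(W')-g(W)<r(\dim W'-\dim W)$ for every subspace $W'\supsetneq W$.

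The following lemma is proven in Appendix A.1.

**Lemma 1.** *For $r>1$, the set $W_r$ is a redundant subspace, and it is the smallest $r$-closed subspace.*

## 3 The Limits of Measured Information

In this section, we show that measurements can lead only a few end-hosts to use paths of unequal latency.

**Theorem 1.** *Consider any MI equilibrium with $m\ge1$ load-sensitive links. If an end-host uses paths $\pi,\pi'$ with $\rho(b_\pi-b_{\pi'})\ge2$, then $C_\pi=C_{\pi'}$. Moreover, at most $2m-1$ end-hosts use paths of different latency. For every $m\ge1$, this number is attained by an instance with affine costs and two pre-selected paths per end-host.*

### 3.1 Consistent Profiles

The theorem rests on a classification of the consistent profiles, which is the case $r=2$ of the next result. The other values of $r$ will give the decay rates in §4.

**Theorem 2.** *Fix a positive definite $A$, subspaces $V_1,\dots,V_K$, and $r>1$. In every profile that solves*
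$$Q=(r-1)\,T(Q),\tag{5}$$
*all $Q_i$ have the same kernel. Mapping a solution to this kernel is a bijection onto the subspaces that are redundant and $r$-closed.*

The proof is given in Appendix A.2. Note that the possible kernels, and hence the number of consistent profiles, do not depend on $A$.

As an example, take three load-sensitive parallel links and three end-hosts, one for each pair of links. The $V_i$ are three lines in a plane. The redundant 2-closed subspaces are $0$ and this plane, so there are exactly two consistent profiles. Under one of them, all end-hosts equalize latencies. Under the other, all of them see positive slopes.

### 3.2 Upper Bound

Let $W$ be the common kernel in an MI equilibrium. If an end-host uses $\pi$ and $\pi'$ with $b_\pi-b_{\pi'}\in W$, then (1) gives $C_\pi=C_{\pi'}$. Since $W$ is 2-closed, it contains $W_2$ by Lemma 1. This proves the first claim of Theorem 1.

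An end-host with paths of different latency must have $V_i\not\subseteq W$. If $W=E$, there is no such end-host. Otherwise, their number is at most
$$\sum_i\big(\dim V_i-\dim(V_i\cap W)\big)=g(E)-g(W)<2(m-\dim W)\le2m.$$

### 3.3 Tightness

Take $m$ links with cost $c(f)=f$. For $1\le k\le m$, one end-host chooses between link $k$ and a bypass. For $1\le k<m$, one end-host chooses between links $k$ and $k+1$. Every path also contains a private link of constant cost. When all paths are used, the spaces $V_i$ are spanned by the unit vectors $e_k$ and the differences $e_k-e_{k+1}$, respectively.

Each of these two families is linearly independent, so $g(Z)\le2\dim Z$ for every subspace $Z$. If equality held for some $Z\ne0$, then $Z$ would be spanned by differences and would contain a unit vector. This is impossible, because differences have coordinate sum zero. Hence $0$ is 2-closed. It is also redundant, so Theorem 2 provides a positive definite consistent profile $Q$.

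Let $v_i$ be the difference of the two path vectors of $i$. As $Q_i[v_i]>0$, the number $Q_i(x_i,v_i)$ is a non-constant affine function of the split of $i$. Choose an interior split at which it is non-zero. Then choose the private constants so that (1) is equal on both paths. The result is an MI equilibrium in which all $2m-1$ end-hosts use paths of different latency. ∎

## 4 The Decay of Measured Information

We now determine which slopes survive repeated probing, and how fast the others disappear.

**Theorem 3.** *Consider a run that settles, with the slope assumption of §2.3. Define $\rho$ by the paths that are eventually used. For every end-host $i$ and every $u\in E\setminus\{0\}$:*

*(a) If $\rho(u)<2$, then $Q_i^{(n)}[u]$ stays bounded away from zero.*

*(b) If $\rho(u)\ge2$, then $Q_i^{(n)}[u]\to0$ and*
$$\lim_{n\to\infty}\big(Q_i^{(n)}[u]\big)^{1/n}=\frac1{\rho(u)-1}.$$

*If $A$ is the same in all rounds, as it is for affine costs, then $Q^{(n)}$ converges to the consistent profile with kernel $W_2$.*

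In the example of §3.1, the plane has density $3/2$. Equalizing latencies is self-consistent there, but a run that settles on these paths never loses its positive slopes.

### 4.1 The Threshold

Let the used paths be constant from round $n_0$ on. Choose $0<a_-\le a_+$ such that $Q^{(n_0)}$ and all slope matrices of the run lie between $a_-I$ and $a_+I$. If $T$ is formed with the slope matrix $I$, then (P1), (P2) and induction give
$$a_-T^n(I)\preceq Q^{(n_0+n)}\preceq a_+T^n(I).$$
It therefore suffices to prove (a) and (b) for $P^{(n)}=T^n(A)$ with one fixed matrix $A$.

**Lemma 2.** *Let $r>1$ and $\gamma=r-1$. The sequence $G^{(0)}=\gamma A$, $G^{(n+1)}=\gamma T(G^{(n)})$ decreases to the solution $G$ of (5) with kernel $W_r$.*

*Proof.* The sequence decreases by (P1) and (P3). Its limit $G$ solves (5), because the infimum over $n$ commutes with the minimum in (3). Every solution is at most $\gamma A$, hence at most every $G^{(n)}$, and hence at most $G$. By Lemma 1 and Theorem 2, some solution has kernel $W_r$, so the kernel of $G$ is contained in $W_r$. Being $r$-closed, it also contains $W_r$. ∎

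For $r=2$, we have $G^{(n)}=P^{(n)}$. This proves (a) and the first claim of (b).

### 4.2 Lower Bound on the Rate

Let $r>\rho(u)\ge2$, and take $\gamma$ and $G$ from Lemma 2. Then $\gamma>1$ and $G_i[u]>0$. Starting from $A\succeq\gamma^{-1}G$, properties (P1) and (P2) give
$$P^{(n)}\succeq\gamma^{-n-1}G.$$
Hence $\liminf_n(P_i^{(n)}[u])^{1/n}\ge1/(r-1)$. Letting $r$ decrease to $\rho(u)$ proves the lower bound in (b).

### 4.3 Upper Bound on the Rate

Let $r=\rho(u)\ge2$ and $\gamma=r-1$. Replace $E$ by $W_r$, each $V_j$ by $V_j\cap W_r$, and $A$ by its restriction. Since this only removes options from (3), the new iterates dominate the old ones on $W_r$. The function $g$ is unchanged on subspaces of $W_r$, and $W_r$ itself witnesses density at least $r$ for all its vectors (Appendix A.1). We may therefore assume $W_r=E$.

By Lemma 1, we now have $\sum_{j\ne i}V_j=E$ for every $i$. For positive definite profiles, define
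$$T_i^\infty(Q)[w]=\min\Big\{\sum_{j\ne i}Q_j[v_j]\ :\ v_j\in V_j,\ \sum_{j\ne i}v_j=-w\Big\}.$$
This map is monotone and homogeneous of degree one, and its values are positive definite. By (3), $T_i(Q)[w]=\min_z\big(A[w-z]+T_i^\infty(Q)[z]\big)$, that is,
$$T_i(Q)^{-1}=A^{-1}+T_i^\infty(Q)^{-1}.\tag{6}$$
In particular, $T(Q)\preceq T^\infty(Q)$.

The profiles $G^{(n)}$ of Lemma 2 are positive definite and tend to zero. Thus $T^\infty(G^{(n)})\to0$ as well. Given $\varepsilon>0$, choose $n_1$ such that $T^\infty(G^{(n)})\preceq\varepsilon A$ for all $n\ge n_1$. For these $n$, (6) yields
$$G^{(n+1)}\succeq\frac{\gamma}{1+\varepsilon}\,T^\infty(G^{(n)}).$$
Choose $\delta>0$ with $G^{(n_1)}\succeq\delta A$. Then, for all $n$,
$$\gamma A\succeq G^{(n_1+n)}\succeq\delta\Big(\frac\gamma{1+\varepsilon}\Big)^n(T^\infty)^n(A)\succeq\delta\Big(\frac\gamma{1+\varepsilon}\Big)^nP^{(n)}.$$
Hence $\limsup_n(P_i^{(n)}[u])^{1/n}\le(1+\varepsilon)/\gamma$. As $\varepsilon$ is arbitrary, (b) follows.

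### 4.4 Convergence

Suppose that $A$ is the same in all rounds, and let $G$ be the consistent profile with kernel $W_2$. By (P3), $\varepsilon G\preceq Q^{(n_0+1)}\preceq A$ for some $0<\varepsilon\le1$. The iterates of $A$ converge to $G$ by Lemma 2.

The iterates of $\varepsilon G$ increase by (P1) and (P2), and they are bounded by $G$. They and their limit thus have kernel $W_2$. The map $T$ is continuous on such profiles (Appendix A.2, Steps 2 and 3). The limit is therefore consistent, and it equals $G$ by Theorem 2. The run lies between the two sequences, which completes the proof of Theorem 3. ∎

By (P1), the argument also gives one-sided results for runs that do not settle. The upper bounds in (b) hold with $\rho$ defined by the paths used in all but finitely many rounds. The lower bounds in (a) and (b) hold with $\rho$ defined by the paths used infinitely often.

### 4.5 Value of Information

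Following [12], the Value of Information in round $n$ is the relative saving of $\mathbf F^{(n)}$ over an LI equilibrium $\mathbf F^0$. When all available paths are used and all reroutings are dense, it vanishes from both perspectives (Appendix A.3).

**Corollary 1.** *Let every cost function be constant or satisfy $c_\ell'(0)>0$. Suppose that a run eventually uses all available paths in every round, and that the least density $\rho_{\min}$ on $V=\sum_iV_i\ne0$ is at least 2. Then, for $C\in\{C^*,C^\#\}$, the difference $|C(\mathbf F^{(n)})-C(\mathbf F^0)|$ tends to zero and is at most $(\rho_{\min}-1)^{-n}e^{o(n)}$.*

## 5 Case Study: Parallel Links and Ladders

### 5.1 Parallel Links

Consider the linear case of the network in which [12] finds information beneficial. Each of $K\ge2$ end-hosts has demand $d/K$ and chooses between a link of constant cost $d$ and a link of cost $f$. Here $m=1$ and $\rho=K$.

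The models are equal to a common scalar $s_n$, with $s_0=1$. By (3), $1/s_{n+1}=1+(K-1)/s_n$. By (1), the load on the variable link satisfies $f+s_nf/K=d$. Thus
$$\frac1{s_n}=\sum_{k=0}^n(K-1)^k,\qquad f=\frac d{1+s_n/K}.$$
Round $n$ has the loads that the PI formula of [12] gives for $K/s_n$ end-hosts. Both Values of Information are of order $1/n$ for $K=2$, and of order $(K-1)^{-n}$ for $K\ge3$.

### 5.2 Ladder Network

The ladder $\mathcal L(2,p,d,t)$ of [12] has two rungs of cost $f^p$, joined by two vertical links of cost $tf$. Each of two end-hosts sends demand $d$ across its own rung, or over a detour formed by both vertical links and the other rung. Direct routing is an LI equilibrium and is optimal from both perspectives. The two rerouting directions are independent, so this network lies below the threshold.

**Theorem 4.** *Let $p\ge1$, $d,t>0$ and $\lambda=pd^{p-1}$. The run that starts at the symmetric PI equilibrium of $\mathcal L(2,p,d,t)$ converges to an MI equilibrium with*
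$$\mathit{PoA}^\#=1+\frac{p\,t}{(\sqrt\lambda+\sqrt t)^2},\qquad \mathit{PoA}^*=1+\frac{p\,\lambda t}{(\sqrt\lambda+\sqrt t)^4}.$$

The derivation is in Appendix A.4. Taking suprema over $t$ gives the last column of Table 1.

| | LI [12] | PI [12] | MI |
|---|---|---|---|
| **End-host perspective** | $1$ | $1+p/12$ | $1+p/16$ |
| **Network-operator perspective** | $1$ | $1+p/3$ | $1+p$ |

*Table 1. Suprema of the Price of Anarchy of these symmetric equilibria on the two-rung ladder.*

Measurement thus triples the operators' worst-case excess cost on this network. It also exceeds the bound $1+2p/3$ given in [12] for PI on ladders of any height. For large $t$, an end-host finds that its detour traffic displaces almost the same amount of its neighbor's detour traffic, so the expensive vertical links appear nearly insensitive to load.

### 5.3 A Network without MI Equilibrium

Let two end-hosts of demand 4 share a link of cost $f$, and give them private alternatives of constant cost 2 and 3. In an equilibrium, neither sends all its traffic over the shared link. If both split, Theorem 1 requires $f=2$ and $f=3$. If exactly one splits, its model is $1$, so $2f\le3$. If neither splits, $f=0$. In the last two cases, an end-host that avoids the shared link perceives a marginal cost $f<2$ on it, which is a contradiction.

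Hence no MI equilibrium exists. The same case analysis, with Theorem 3 in place of Theorem 1, shows that no run settles. Settling is therefore a real hypothesis in Theorem 3.

## 6 Related Work

The operator cost, the Value of Information and the networks of §5.1 and §5.2 come from Scherrer, Perrig and Schmid [12]. PI equilibria are the equilibria of atomic splittable routing games, whose efficiency was studied by Cominetti, Correa and Stier-Moses [5]. Haurie and Marcotte [8] showed that they approach Wardrop equilibria as the players become small. In Theorem 1, latencies are exactly equal, and no end-host needs to be small. Shiang and van der Schaar [13] used conjectures learned from observations to design load-balancing protocols.

The requirement that beliefs about reactions match actual reactions is the idea of *consistent conjectures*. Bresnahan [3] and Perry [11] found that it leads to competitive behavior in a single market with constant marginal costs. This is the effect seen in §5.1. Calderone et al. [4] analyze consistent matrix conjectures and their stability for two players.

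The closest many-player models concern price impact in overlapping financial markets. Malamud and Rostek [10] obtain equations of the same kind as $Q=T(Q)$ and treat them by monotone iteration, an idea that Lemma 2 also uses. Anthropelos and Kardaras [1] prove existence and uniqueness in a related model. There, risk aversion adds a positive definite term to each trader's response and prevents price impact from vanishing. End-hosts have no such term. The resulting kernels, their classification and the decay rates are the subject of this paper.

For one-dimensional $V_i$, equation (9) below is, up to normalization, that of the regularized Tyler estimator. Its solvability and uniqueness were analyzed by Sun, Babu and Palomar [14], building on Wiesel's use of geodesic convexity [16]. Dimension conditions for general subspaces appear in the theory of Brascamp–Lieb inequalities [2]. Step 4 of Appendix A.2 adapts these known arguments. The chain $(W_r)$ is a subspace version of the principal partition [7], which also governs the limits of matrix scaling [9].

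## 7 Conclusion

In the first-order model studied here, end-hosts that probe each other do not in general retain perfect information. In any MI equilibrium with $m\ge1$ load-sensitive links, all but at most $2m-1$ of them equalize the latencies of their used paths. In runs that settle, measured slopes survive exactly in the directions of density below 2. Where rerouting options overlap little, as on the ladder, measurement can cost operators more than disclosure.

Several questions remain open. We have not characterized the networks that have an MI equilibrium or in which runs settle. At density exactly 2, we prove subexponential decay but do not determine its order in general. It would also be useful to understand the effect of measurement noise on the threshold.

## References

1. M. Anthropelos, C. Kardaras. Price impact under heterogeneous beliefs and restricted participation. arXiv:1802.09954.
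2. J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis* 17, 2008.
3. T. Bresnahan. Duopoly models with consistent conjectures. *American Economic Review* 71, 1981.
4. D. Calderone, B. Chasnov, S. Burden, L. Ratliff. Consistent conjectural variations equilibria: characterization and stability for a class of continuous games. *IEEE Control Systems Letters* 7, 2023.
5. R. Cominetti, J. Correa, N. Stier-Moses. The impact of oligopolistic competition in networks. *Operations Research* 57, 2009.
6. J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards* 69B, 1965.
7. S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.
8. A. Haurie, P. Marcotte. On the relationship between Nash–Cournot and Wardrop equilibria. *Networks* 15, 1985.
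9. K. Hayashi, H. Hirai, K. Sakabe. Finding Hall blockers by matrix scaling. *Mathematics of Operations Research*, 2024.
10. S. Malamud, M. Rostek. Decentralized exchange. *American Economic Review* 107, 2017.
11. M. Perry. Oligopoly and consistent conjectural variations. *Bell Journal of Economics* 13, 1982.
12. S. Scherrer, A. Perrig, S. Schmid. The value of information in selfish routing. *SIROCCO*, 2020. arXiv:2005.05191.
13. H.-P. Shiang, M. van der Schaar. Conjecture-based load balancing for delay-sensitive users without message exchanges. *IEEE Transactions on Vehicular Technology* 62, 2013.
14. Y. Sun, P. Babu, D. Palomar. Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. arXiv:1407.3079.
15. J. Wardrop. Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers*, 1952.
16. A. Wiesel. Unified framework to regularized covariance estimation in scaled Gaussian models. *IEEE Transactions on Signal Processing* 60, 2012.

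## A Proofs

### A.1 Density: Proof of Lemma 1

Put $\varphi(W)=g(W)-r\dim W$. Since $V_i\cap(W+W')$ contains $(V_i\cap W)+(V_i\cap W')$, we have
$$\varphi(W+W')+\varphi(W\cap W')\ge\varphi(W)+\varphi(W').\tag{7}$$
The function $\varphi$ takes finitely many values. Let $M$ be a maximizer of largest dimension. Then $M$ is $r$-closed.

As $\varphi(M)\ge\varphi(U)$ for all $U\subseteq M$, the subspace $M$ witnesses $\rho(u)\ge r$ for all its non-zero vectors. Conversely, let $W$ witness $\rho(u)\ge r$. Then $\varphi(W)\ge\varphi(W\cap M)$. By (7), $\varphi(W+M)\ge\varphi(M)$, so $W\subseteq M$. Hence $M=W_r$.

If $W$ is $r$-closed, then (7) gives $\varphi(W+M)-\varphi(W)\ge\varphi(M)-\varphi(W\cap M)\ge0$. This forces $M\subseteq W$.

Finally, fix $i$ and put $U=\sum_{j\ne i}(V_j\cap M)$. Passing from $M$ to $U$ changes only the $i$-th term of $g$, and by at most $\dim M-\dim U$. Therefore
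$$0\ge\varphi(U)-\varphi(M)\ge(r-1)(\dim M-\dim U).$$
So $U=M$, and $M$ is redundant. ∎

### A.2 Consistent Profiles: Proof of Theorem 2

Write $\gamma=r-1$.

**Step 1: The common kernel.** Let $N_j=V_j\cap\ker Q_j$. Since $A$ is positive definite and the minimum in (3) is attained, $\ker T_i(Q)=\sum_{j\ne i}N_j$. If $Q$ solves (5), then $N_i\subseteq\ker Q_i=\sum_{j\ne i}N_j$. Hence every $Q_i$ has kernel $W=\sum_jN_j$. It follows that $N_j=V_j\cap W$ and that $W$ is redundant.

**Step 2: Passing to the quotient.** Fix a redundant subspace $W$. Profiles with common kernel $W$ correspond to positive definite profiles on $E/W$. For such a profile, redundancy allows us to add any element of $W$ to $\sum_{j\ne i}v_j$ in (3) without changing any $Q_j[v_j]$. Thus $T$ coincides with the map (3) on $E/W$ for the data
$$\bar A[u+W]=\min_{w\in W}A[u+w],\qquad\bar V_i=(V_i+W)/W.$$
The form $\bar A$ is positive definite. For $W'\supseteq W$, we have
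$$\dim\big(\bar V_i\cap(W'/W)\big)=\dim(V_i\cap W')-\dim(V_i\cap W).$$
So $W$ is $r$-closed if and only if $0$ is $r$-closed in the quotient.

It remains to prove, for arbitrary data, that (5) has a positive definite solution if and only if $0$ is $r$-closed, and that it has at most one. We may assume $E\ne0$.

**Step 3: A single matrix equation.** Let the columns of $B_i$ be a basis of $V_i$. For positive definite $M$, put
$$X_i(M)=B_i(B_i^\top MB_i)^{-1}B_i^\top,$$
with $X_i(M)=0$ if $V_i=0$. Let $Q$ be positive definite, and let $y$ be the vector (4). Then (2) says that $v_j=-X_j(Q_j)y$. Substituting into (4) gives
$$T_i(Q)=\Big(A^{-1}+\sum_{j\ne i}X_j(Q_j)\Big)^{-1}.$$
In particular, $T$ is continuous on positive definite profiles.

Define $R=\big(A^{-1}+\sum_jX_j(Q_j)\big)^{-1}$ and abbreviate $T_i=T_i(Q)$. Then $R^{-1}-T_i^{-1}=X_i(Q_i)$, so $T_i-R=R\,X_i(Q_i)\,T_i$. With $\tilde M=B_i^\top MB_i$, this gives $\tilde T_i-\tilde R=\tilde R\,\tilde Q_i^{-1}\tilde T_i$, or equivalently
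$$\tilde R^{-1}=\tilde T_i^{-1}+\tilde Q_i^{-1}.\tag{8}$$
By (8), the forms $Q_i$ and $\gamma T_i$ agree on $V_i$ if and only if $Q_i$ and $rR$ agree on $V_i$. A positive definite solution of (5) therefore yields a positive definite solution of
$$R^{-1}=A^{-1}+\frac1r\sum_iX_i(R),\tag{9}$$
and $R$ determines $Q$ through $Q_i=\gamma\big(R^{-1}-X_i(R)/r\big)^{-1}$.

Conversely, let $R$ solve (9), and put $Q'_i=rR$ for all $i$. The matrix associated with $Q'$ is again $R$. By (8), the profile $Q=\gamma T(Q')$ satisfies $Q_i=Q_i'$ on $V_i$. Since $T$ depends only on these restrictions, $T(Q)=T(Q')$, and $Q$ solves (5). It thus suffices to study the positive definite solutions of (9). This equation is invariant under linear changes of coordinates.

**Step 4: Solving (9).**

*Necessity.* Given a solution, choose coordinates with $R=I$. Then $X_i(R)$ is the orthogonal projection onto $V_i$. Multiply (9) by the orthogonal projection $\mathrm{pr}_Z$ onto a subspace $Z\ne0$ and take traces:
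$$\dim Z=\operatorname{tr}(\mathrm{pr}_ZA^{-1})+\frac1r\sum_i\operatorname{tr}(\mathrm{pr}_Z\,\mathrm{pr}_{V_i})>\frac{g(Z)}r.$$
Hence $0$ is $r$-closed.

*Uniqueness.* Let $R,R'$ be solutions, and let $\theta$ be minimal with $R\preceq\theta R'$. Then $X_i(R')\preceq\theta X_i(R)$. If $\theta>1$, equation (9) gives $R'^{-1}\prec\theta R^{-1}$. This means $R\prec\theta R'$ and contradicts minimality. So $R\preceq R'$, and $R=R'$ by symmetry.

*Existence.* Suppose that $0$ is $r$-closed, and choose coordinates with $A=I$. Equation (9) says that $R$ is a stationary point of
$$\Psi(R)=\log\det R-\operatorname{tr}R-\frac1r\sum_{i:V_i\ne0}\log\det(B_i^\top RB_i).$$
We show that $\Psi$ attains a maximum on the positive definite matrices.

Let $H$ be symmetric of norm one, with eigenvalues $h_1\le\dots\le h_N$. Work in a corresponding orthonormal eigenbasis, and let $Z_k$ be the span of its first $k$ vectors. By the Cauchy–Binet formula,
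$$\det(B_i^\top e^{sH}B_i)=\sum_{|J|=\dim V_i}(\det B_{i,J})^2\exp\Big(s\sum_{k\in J}h_k\Big),$$
where $B_{i,J}$ consists of the rows of $B_i$ indexed by $J$. The logarithm of this sum is convex in $s$, so $\Psi(e^{sH})$ is concave in $s$.

For $J_i=\{k:V_i\cap Z_k\ne V_i\cap Z_{k-1}\}$, the minor is non-zero. Indeed, a basis of $V_i$ adapted to the chain $(Z_k)$ makes it triangular with non-zero diagonal. Keep only this term and sum by parts. With $h_{N+1}=0$ and $\varphi$ as in Appendix A.1, we obtain
$$\Psi(e^{sH})\le\mathrm{const}_H+\frac sr\sum_{k=1}^N(h_{k+1}-h_k)\,\varphi(Z_k)-\sum_{k=1}^Ne^{sh_k}.$$
If $h_N>0$, the last sum dominates as $s\to\infty$. If $h_N\le0$, the differences $h_{k+1}-h_k$ are non-negative and not all zero, while every $\varphi(Z_k)$ is negative. In both cases, $\Psi(e^{sH})\to-\infty$.

Choose $s_H>0$ with $\Psi(e^{s_HH})<\Psi(I)$. This inequality persists for directions near $H$ and, by concavity, for all $s\ge s_H$ in those directions. The unit sphere is compact, so $\Psi<\Psi(I)$ outside a compact set of positive definite matrices. Hence $\Psi$ has a maximum, which solves (9). ∎

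### A.3 Value of Information: Proof of Corollary 1

Let $\delta_n$ be the largest value of $Q_i^{(n)}[v]$ over all $i$ and all unit vectors $v\in V$. Applying Theorem 3 to an orthonormal basis of $V$ shows that $\delta_n\to0$ and $\delta_n\le(\rho_{\min}-1)^{-n}e^{o(n)}$.

Let $n$ be large, let $v\in V$, and let $A$ be the slope matrix of round $n-1$. By (4), $Q_i^{(n)}v=Av'$ for some $v'\in V$. By the Cauchy–Schwarz inequality,
$$a_-|v'|^2\le A[v']=Q_i^{(n)}(v,v')\le\delta_n|v||v'|.$$
Thus $|Q_i^{(n)}v|=O(\delta_n)|v|$. By (1), the latencies of any two paths of an end-host differ by $O(\delta_n)$.

Let $\hat V$ be the span of the end-hosts' path differences, taken over *all* links. For $w\in\hat V$, let $w_E$ be its restriction to the load-sensitive links. The functional $w\mapsto c(f^{(n)})\cdot w$ has norm $O(\delta_n)$ on $\hat V$. On vectors with $w_E=0$ it does not depend on $n$, so it vanishes there. For $z=f^{(n)}-f^0\in\hat V$, it follows that
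$$|c(f^{(n)})\cdot z|\le O(\delta_n)\,|z_E|.$$

The LI conditions give $c(f^0)\cdot z\ge0$. Let $\mu>0$ be the least value of $c_\ell'(0)$ on a non-constant link. Then
$$\mu|z_E|^2\le\big(c(f^{(n)})-c(f^0)\big)\cdot z\le O(\delta_n)\,|z_E|.$$
Hence $|z_E|=O(\delta_n)$ and $|c(f^{(n)})-c(f^0)|=O(\delta_n)$. This proves the claim for $C^\#$. The claim for $C^*$ follows from
$$C^*(\mathbf F^{(n)})-C^*(\mathbf F^0)=c(f^{(n)})\cdot z+\big(c(f^{(n)})-c(f^0)\big)\cdot f^0.\qquad∎$$

### A.4 Ladder Network: Proof of Theorem 4

Let $e_1,e_2$ be the incidence vectors of the rungs, and let $w$ be that of the two vertical links together. The rerouting directions are $v_1=e_2-e_1+w$ and $v_2=e_1-e_2+w$.

If each end-host sends $y$ over its detour, then each rung carries $d$ and each vertical link carries $2y$. The slope matrix does not depend on $y$, and
$$a:=A[v_i]=2t+2\lambda,\qquad b:=A(v_1,v_2)=2t-2\lambda.$$
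Note that $|b|<a$. While both end-hosts split, (3) gives
$$T_1(Q)(u,u')=A(u,u')-\frac{A(u,v_2)\,A(u',v_2)}{a+Q_2[v_2]},$$
and symmetrically for end-host 2. As long as the run is symmetric and interior, we therefore have
$$s_n:=Q_i^{(n)}[v_i]=a-b\eta_n,\qquad Q_i^{(n)}(e_i,v_i)=-\lambda(1+\eta_n),$$
where $\eta_0=0$ and $\eta_{n+1}=b/(a+s_n)\in(-1,1)$.

The detour has latency $4ty$ more than the direct path, and $x_i=de_i+yv_i$. Equality in (1) thus holds at
$$y_n=\frac{\lambda d(1+\eta_n)}{4t+s_n}=\frac{\lambda d(1+\eta_n)}{2\lambda(1+\eta_n)+2t(3-\eta_n)}\in(0,d/2).$$
The $Q^{(n)}$-equilibrium is unique by §2.3. By induction, the run is symmetric and interior in all rounds. Round 0 gives the PI value $y_0=\lambda d/(2\lambda+6t)$ of [12].

By Theorem 3, the models converge to a consistent profile. The limit $s\ge0$ of $s_n$ satisfies $s=a-b^2/(a+s)$, so $s=\sqrt{a^2-b^2}=4\sqrt{\lambda t}$. Consequently,
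$$\eta_n\to\frac{\sqrt t-\sqrt\lambda}{\sqrt t+\sqrt\lambda},\qquad y_n\to y=\frac{\lambda d}{2(\sqrt\lambda+\sqrt t)^2}.$$
The limit is interior and is therefore an MI equilibrium. Its costs are $C^\#=2d^p+4ty$ and $C^*=2d^{p+1}+8ty^2$.

The rung loads always sum to $2d$, so by convexity the optimal costs are $2d^p$ and $2d^{p+1}$. Dividing and using $\lambda d=pd^p$ gives the stated formulas. ∎
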